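# Approximate $p$-Wasserstein Transport on Undirected Graphs and Bounded-Length Compositions in Time $N^{1+o(1)}/\sqrt{\varepsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequentially composed optimal transport, studied by Watanabe and Isobe, is optimal transport for a shortest-path cost. It is a flow problem, so it can be solved without forming that cost. Raising the cost to a power $p>1$, as the $p$-Wasserstein distance requires, destroys the flow structure.

We give a deterministic algorithm that returns a plan and feasible dual potentials whose values agree within a factor $1+\varepsilon$. We assume that $p>1$ is fixed, that source–sink distances are finite, and that the integer data and $1/\varepsilon$ are polynomially bounded. On inputs of size $N$ the algorithm takes time $N^{1+o(1)}\varepsilon^{-1/2}$ on every undirected graph, and $M$ times as long on a composition of $M$ matrices. On arbitrary directed graphs it achieves an additive error in almost-linear time, with a worse dependence on the accuracy. Under the $k$-Cycle Hypothesis, we show that (i) the exponent $1/2$ is optimal for computing the potentials when $\varepsilon\ge N^{-2}$, and (ii) the exact value requires time $N^{2-o(1)}$.

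## 1 Introduction

An algorithm for optimal transport (OT) is usually called near-linear when its running time is nearly proportional to the number of entries of the cost matrix (Altschuler et al., 2017). Often, however, that matrix is not the input. The input is a road network, a mesh, a nearest-neighbor graph or a hierarchical model, and the cost is derived from its shortest-path distance $d$. Writing down $d$ can then take longer than solving the transport problem.

Watanabe and Isobe met this obstacle in *sequentially composed OT* (SeqOT), where $d$ is the min-plus product of $M$ matrices of order $m$. Their first algorithm forms the product, in time cubic in $m$ (Watanabe and Isobe, 2024a). Their Sinkhorn iteration avoids the product and, for $M=2$ and bounded costs, reaches additive error $\delta$ in time $O(m^2\delta^{-3}\log m)$ (Watanabe and Isobe, 2024b). The product can be avoided because the objective is linear in $d$. Mass at an intermediate point need not remember where it came from, so the problem is a minimum-cost flow. Such flows can be computed exactly in almost-linear time on any graph (Chen et al., 2022).

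We ask how much of this saving survives for the cost $d^p$ with $p>1$. The smallest example is

$$
\min_{\mathbf P\in\Pi(\mathbf a,\mathbf b)}\ \sum_{x,y}P_{xy}\Big(\min_{j}\big(C^{(1)}_{xj}+C^{(2)}_{jy}\big)\Big)^{2},
\tag{BasePowOT}
$$

where $\mathbf C^{(1)},\mathbf C^{(2)}$ are $m\times m$ matrices and $\Pi(\mathbf a,\mathbf b)$ is the set of plans with marginals $\mathbf a$ and $\mathbf b$. Without the square this is SeqOT. With the square, and a general graph in place of the two matrices, it is the $2$-Wasserstein problem on a graph.

There are two standard approaches. One computes all distances, which takes quadratic time on a sparse graph. The other records the rounded distance traveled as part of the state. This multiplies the size of the graph by $M/\varepsilon$, where $M$ bounds the number of arcs on a shortest path, and on a general graph $M$ can be linear in the size.

**Contributions.** We prove three results. In each, $N$ is the size of the graph, $p>1$ is fixed, all source–sink distances are finite, and the integer data and the inverse accuracy are at most $N^{O(1)}$.

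1. We reduce the nonlinear problem to a short sequence of linear ones.

   > **Result 1** (informal version of Thm. 6 and Prop. 11). On an undirected graph, a $(1+\varepsilon)$-approximation is obtained from polylogarithmically many minimum-cost flow problems. Each is posed on a parallel composition of subgraphs of the input, of total size $N\varepsilon^{-1/2}\operatorname{polylog}N$.

   We group sources and sinks by their current dual potentials, and use one copy of the graph for each pair of groups. A unit of mass stays in its copy, so the approximation error does not accumulate along its path. There can be $1/\varepsilon$ copies or more, but an exchange argument shows that each vertex is needed in only about $\varepsilon^{-1/2}$ of them.

2. This gives the following running times.

   > **Result 2** (simplified version of Thm. 12). A plan and feasible potentials whose values agree within a factor $1+\varepsilon$ can be computed deterministically in time $N^{1+o(1)}\varepsilon^{-1/2}$ on undirected graphs, on compositions of a bounded number of matrices, and on directed graphs whose source–sink distances agree up to a constant factor.

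   For (BasePowOT) the time is $m^{2+o(1)}\varepsilon^{-1/2}$. For arbitrary directed graphs, including compositions of any length, Cor. 13 gives additive error $\delta$ after normalization. For $p=2$ it takes time $N^{1+o(1)}\delta^{-2}$.

3. The dependence on $\varepsilon$ in Result 2 is conditionally optimal.

   > **Result 3** (simplified version of Thm. 16). Assume the $k$-Cycle Hypothesis. In each of the three classes of Result 2, computing the potentials requires time $N^{1-o(1)}\min(\varepsilon^{-1/2},N)$ on sparse inputs. Estimating only the value requires time $N^{1-o(1)}\min(\varepsilon^{-1/3},N)$.

   Under this hypothesis, then, $p=1$ is exceptional. The $1$-Wasserstein distance of a sparse graph is computable exactly in almost-linear time, while for $p>1$ the exact value takes essentially quadratic time.

**Organization.** Section 2 defines the problem and the iteration. Section 3 proves convergence, Section 4 bounds the running time, and Section 5 gives the lower bounds. Sections 6 and 7 discuss earlier work and what remains open. Complete proofs are in the appendices.

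**Notation.** For a directed graph $H$ with nonnegative arc lengths, $d_H$ is its distance function and $H[S]$ is the subgraph induced by $S$. We put $\operatorname{vol}_H(S)=\sum_{v\in S}(1+\deg_H v)$, and the *size* $|H|$ is the volume of the whole vertex set. An undirected edge is a pair of opposite arcs of equal length. The entrywise inner product is $\langle\cdot,\cdot\rangle$. Implicit constants may depend on $p$ and on the exponent of the polynomial bound on the data.

## 2 Problem Formulation and the Refinement Algorithm

Fix a rational number $p>1$ and an accuracy $\varepsilon\in(0,1]$.

**Definition 1.** An *instance* consists of a directed graph $G$ with nonnegative integer lengths, vertex sets $X$ (sources) and $Y$ (sinks), and positive integer vectors $\mathbf a$ on $X$ and $\mathbf b$ on $Y$ with a common total $T$. We write $N=|G|$ and $d=d_G$, and require $d(x,y)<\infty$ on $X\times Y$. The problem is

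$$
\mathrm{OPT}=\min_{\mathbf P\in\Pi(\mathbf a,\mathbf b)}\langle\mathbf c,\mathbf P\rangle,\qquad c_{xy}=d(x,y)^p .
$$

The $p$-Wasserstein distance between $\mathbf a/T$ and $\mathbf b/T$ is $(\mathrm{OPT}/T)^{1/p}$. A *composition of $M$ matrices* is an instance with $M+1$ layers, the first being $X$ and the last $Y$, and one arc for each finite matrix entry. This includes the aligned string diagrams of Watanabe and Isobe (2024a).

We assume throughout that the lengths, $T$ and $1/\varepsilon$ are at most $N^{O(1)}$. We count arithmetic operations, including rounding and $p$-th powers and roots. For integer $p$ all numbers below can be taken to be rationals of $O(\log N)$ bits, so the bounds also hold on a word RAM.

Let $\ell_{\max}\ge1$ be the least power of two that is at least the sum of all lengths. Let $\Lambda$ be the least power of two that is at least $\ell_{\max}^p$. Then $0\le c_{xy}\le\Lambda$.

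**Definition 2.** Potentials $\mathbf f\in\mathbb R^X$ and $\mathbf g\in\mathbb R^Y$ have *value* $\Phi(\mathbf f,\mathbf g)=\langle\mathbf a,\mathbf f\rangle+\langle\mathbf b,\mathbf g\rangle$ and *slack* $s_{xy}=c_{xy}-f_x-g_y$. They are *feasible* if $\mathbf s\ge0$. An *$\varepsilon$-certified solution* consists of a plan $\mathbf P\in\Pi(\mathbf a,\mathbf b)$, listed by its nonzero entries, and feasible potentials such that
$$\langle\mathbf c,\mathbf P\rangle\le(1+\varepsilon)\,\Phi(\mathbf f,\mathbf g).$$

Every plan satisfies
$$
\langle\mathbf c,\mathbf P\rangle-\Phi(\mathbf f,\mathbf g)=\langle\mathbf s,\mathbf P\rangle. \tag{1}
$$
In particular, feasible potentials have value at most $\mathrm{OPT}$.

Our algorithm approximates the current slack by the distances of a sparse network. A large multiplicative error is acceptable here, because it affects only the number of iterations.

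**Definition 3.** A *piece* is a directed graph $H$ with nonnegative lengths in which some sources and some sinks are identified with vertices, at most one of each per vertex.

Let potentials $(\mathbf f,\mathbf g)$ be given, and create a terminal $\bar x$ for each source and a terminal $\bar y$ for each sink. The *copy* of $H$ with slope $\lambda\ge0$ and affine offset $F(t)=F_1t+F_0$ has the following arcs:

- each arc of $H$, with cost $\lambda$ times its length;
- an arc $\bar x\to x$ of cost $-F_1f_x-F_0$ for each source of $H$;
- an arc $y\to\bar y$ of cost $-F_1g_y$ for each sink of $H$.

If $d_H(x,y)<\infty$, the cheapest route from $\bar x$ to $\bar y$ in this copy costs
$$
\lambda\, d_H(x,y)-F(f_x+g_y). \tag{2}
$$
A *network* is a union of copies that share only the terminals. Its distance $\tilde s_{xy}$ from $\bar x$ to $\bar y$ is the minimum of (2) over the copies that connect the pair. The network is a *$(K,\zeta)$-surrogate* if
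$$
s_{xy}\le\tilde s_{xy}\le K s_{xy}+\zeta c_{xy}\qquad\text{for all }(x,y)\in X\times Y. \tag{3}
$$

Transport across a network is a linear composed OT. We solve it with the following theorem of van den Brand et al. (2023), which derandomizes Chen et al. (2022): *on a graph with $z$ arcs and integer demands, capacities and costs of absolute value $z^{O(1)}$, an integral minimum-cost flow can be computed deterministically in time $z^{1+o(1)}$.*

**Lemma 4.** Let $N\le z\le N^{O(1)}$ and $\eta\ge N^{-O(1)}$. Give a network with at most $z$ arcs new costs that are multiples of $\eta$, have absolute value $N^{O(1)}$, and are positive on all arcs not incident to a terminal. Suppose that the resulting terminal distances $\hat s_{xy}$ are finite. Then in time $zN^{o(1)}$ one can compute an integral plan $\mathbf P\in\Pi(\mathbf a,\mathbf b)$ and vectors $\mathbf u,\mathbf w$ with
$$
u_x+w_y\le\hat s_{xy}\ \ \text{for all }x,y,\qquad\langle\hat{\mathbf s},\mathbf P\rangle\le\Phi(\mathbf u,\mathbf w).
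$$

The proof is standard and is given in §A.

**Definition 5.** Let $\zeta=\varepsilon/6$. Suppose that $K\ge1$ and $z\ge N$ are such that all feasible potentials with entries in $[-\Lambda,\Lambda]$ have a $(K,\zeta)$-surrogate with at most $z$ arcs. Let $\eta$ be the largest power of two with $(z+4K)\eta T\le\zeta$. The *refinement iteration* starts from $\mathbf f=\mathbf 0$, $\mathbf g=\mathbf 0$ and repeats the following steps.

1. Build a surrogate and replace each arc cost $\xi$ by $\eta(\lfloor\xi/\eta\rfloor+1)$. Compute $\mathbf P,\mathbf u,\mathbf w$ as in Lem. 4.
2. If $\Phi(\mathbf u,\mathbf w)\le2\zeta\,(\Phi(\mathbf f,\mathbf g)+1)$, return $(\mathbf P,\mathbf f,\mathbf g)$.
3. Set
$$
f_x\leftarrow\frac{Kf_x+u_x-z\eta}{K+\zeta},\qquad g_y\leftarrow\frac{Kg_y+w_y}{K+\zeta},
$$
and round all entries down to multiples of $\eta$.
4. Subtract a constant from $\mathbf f$ and add it to $\mathbf g$ so that $\max_x f_x=0$. Then set $f_x\leftarrow\max(f_x,-\Lambda)$ and $g_y\leftarrow\max(g_y,0)$.

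Step 4 serves only to keep the numbers small.

## 3 Convergence

The dual gap decreases geometrically, at a rate that depends only on $K$.

**Theorem 6 (convergence).** Let $\Phi_n$ be the value of the potentials after $n$ complete rounds of the refinement iteration. The potentials remain feasible with entries in $[-\Lambda,\Lambda]$, and
$$
\mathrm{OPT}-\Phi_n\le\Big(1-\frac1{4K}\Big)^n\,\mathrm{OPT}.
$$
The iteration stops within $O(K\log(KT\Lambda/\zeta))$ rounds and returns an $\varepsilon$-certified solution.

*Proof sketch.* By the lower bound in (3), the value $\Phi(\mathbf u,\mathbf w)$ is at least the current gap. By the upper bound, a fraction of about $1/K$ of $(\mathbf u,\mathbf w)$ can be added to the potentials without losing feasibility. The full proof is in §B. ∎

## 4 Complexity

It remains to construct small surrogates. The proofs for this section are in §C.

### 4.1 Separating the Distance Scales

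A linear function approximates $d^p$ only on a bounded range of distances, so we first separate the scales. The *scales* are $0,1,2,4,\dots,\ell_{\max}$. The *scale of a pair* $(x,y)$ is the least scale $\ell$ with $d(x,y)\le\ell$.

**Definition 7.** A *cover* of stretch $\kappa\ge1$ and size $Z\ge N$ assigns to each scale a family of pieces of total size at most $Z$, with integer lengths at most $\ell_{\max}$, such that:

- **(C1)** if $d_H(x,y)<\infty$ in a piece $H$ of scale $\ell$, then $d(x,y)\le\min\{d_H(x,y),\kappa\ell\}$;
- **(C2)** every pair $(x,y)$ has a piece $H$ of its own scale with $d_H(x,y)=d(x,y)$.

**Lemma 8.** In each of the following cases a cover can be built in time $O(Z\log^2N)$.

- **(a)** If $G$ is undirected, one can take $\kappa=O(\log N)$ and $Z=2N$.
- **(b)** If every source–sink pair has a shortest path with at most $M$ arcs, for a given $M\in[1,N]$, one can take $\kappa=2$ and $Z=O(MN)$.
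- **(c)** If $\max_{x,y}d(x,y)\le\Gamma\min_{x,y}d(x,y)$ on $X\times Y$, for a given $1\le\Gamma\le N^{O(1)}$, one can take $\kappa=\Gamma$ and $Z=N$.

### 4.2 Pruning the Copies

Fix feasible potentials with entries in $[-\Lambda,\Lambda]$, and a piece $H$ of scale $\ell\ge1$. In Def. 9 and Lem. 10 we measure lengths in units of $\ell$, and costs and potentials in units of $\ell^p$.

Let $\psi(t)=t^{1/p}$. Feasibility says that
$$
d(x,y)\ge\psi(f_x+g_y)\qquad\text{whenever }f_x+g_y\ge0. \tag{4}
$$
In this form the nonlinear function acts on the potentials and the distance appears linearly. We can therefore linearize by restricting the two endpoints of a path, without tracking anything along the path.

We use the following constants, which depend only on $p$. Let $\tau=2^{-p-2}$, and let $h_0$ be the largest power of two with $2h_0\le\tau$. Choose $\mu>0$ and an integer $\nu$ such that $\mu\le-\psi''\le\nu$ on $[\tau,2]$.

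Put $\lambda=p\kappa^{p-1}$, and let $h_{\min}\le h_0$ be the largest power of two with
$$
2^p\nu\lambda h_{\min}^2\le\zeta. \tag{5}
$$
Then $1/h_{\min}=O(\sqrt{\kappa^{p-1}/\zeta})$.

**Definition 9.** The *cells* are the half-open squares obtained by repeatedly quartering $[-2\Lambda,2\Lambda)^2$, down to side $h_{\min}$. For a cell $Q=I\times J$ of side $h$, let $t_Q$ be the sum of the coordinates of its lower left corner. The cell is *active* if $[t_Q,t_Q+2h]$ meets $[2\tau,1]$. It is *narrow* if $h\le h_0$, and *wide* otherwise.

For an active narrow cell we have $[t_Q,t_Q+2h]\subseteq[\tau,2]$. Choose an affine function $A_Q$ with
$$
\psi-\nu h^2\le A_Q\le\psi\qquad\text{on }[t_Q,t_Q+2h]. \tag{6}
$$
(The chord has error at most $\nu h^2/2$, which leaves room for rounding its coefficients.) Put $B_Q=A_Q+(1+\nu)h^2$. For an active wide cell put $B_Q\equiv1$.

We define vertex sets $V_Q$ for the active cells from the top down. Let $H'$ be the subgraph of $H$ induced by the set of the parent of $Q$, or $H$ itself if $Q$ is the root. A vertex $v$ of $H'$ belongs to $V_Q$ if $H'$ contains a source $x$ and a sink $y$ with $(f_x,g_y)\in Q$ and
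$$
d_{H'}(x,v)+d_{H'}(v,y)\le B_Q(f_x+g_y). \tag{7}
$$
We call $(x,y)$ a *witness* for $v\in V_Q$.

The next lemma is the source of the exponent $1/2$.

**Lemma 10.** For each side length $h$, a vertex of $H$ belongs to $V_Q$ for at most $O(1+1/h)$ active cells $Q$ of side $h$.

*Proof sketch.* Two witness paths through $v$ can exchange their second halves. If one witness had substantially larger $f$ and also substantially larger $g$ than the other, strict concavity of $\psi$ would make one of the exchanged paths violate (4). So only $O(1)$ cells on each diagonal of the grid keep $v$. A similar exchange confines these cells to $O(1+1/h)$ diagonals. ∎

Our network contains two kinds of copies.

- For every piece $H$ of every scale $\ell\ge0$, it contains a *coarse copy* of $H$. In the original units, this copy has slope $(\kappa\ell)^{p-1}$ and offset $F(t)=t$.
- For every piece $H$ of scale $\ell\ge1$ and every active narrow cell $Q=I\times J$ with $V_Q\ne\emptyset$, it contains a *fine copy* of $H[V_Q]$. Only the sources with $f_x\in I$ and the sinks with $g_y\in J$ are attached. In the units of scale $\ell$, this copy has slope $\lambda$ and offset $\lambda A_Q$.

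**Proposition 11.** Let a cover with $\kappa,Z\le N^{O(1)}$ be given. The network above is a $(K,\zeta)$-surrogate with $K=O(\kappa^{p-1})$, and it has at most
$$
z=O\Big(Z\sqrt{\kappa^{p-1}/\zeta}\,\log N\Big)
$$
arcs. Its costs have absolute value $N^{O(1)}$, and it can be built in time $O(z\log^2N)$.

Combining the preceding statements gives our main theorem.

**Theorem 12.** Fix $p>1$, and consider instances as in Def. 1 whose lengths, total mass and $1/\varepsilon$ are at most $N^{O(1)}$. An $\varepsilon$-certified solution can be computed deterministically in the following time.

- **(a)** $N^{1+o(1)}\varepsilon^{-1/2}$, if $G$ is undirected.
- **(b)** $MN^{1+o(1)}\varepsilon^{-1/2}$, if every source–sink pair has a shortest path with at most $M$ arcs, for a given $M$. This includes all compositions of $M$ matrices.
- **(c)** $\Gamma^{3(p-1)/2}N^{1+o(1)}\varepsilon^{-1/2}$, if the source–sink distances agree up to a given factor $\Gamma$.

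**Additive error.** For an additive guarantee, which is the kind that Watanabe and Isobe (2024b) consider, neither $M$ nor $\Gamma$ needs to be bounded.

**Corollary 13.** Consider any instance as in Def. 1 with polynomially bounded data. Let $D\le N^{O(1)}$ be a given positive integer that bounds all source–sink distances, and let $N^{-O(1)}\le\delta\le1$. In time $N^{1+o(1)}\delta^{-(3p-2)/2}$ one can compute a plan and feasible potentials with
$$
\langle\mathbf c,\mathbf P\rangle\le\Phi(\mathbf f,\mathbf g)+\delta\,TD^p.
$$

## 5 Lower Bounds

We use the following assumption from fine-grained complexity (Ancona et al., 2019).

**Hypothesis 14 ($k$-Cycle Hypothesis).** For every $\gamma>0$ there is an integer $r$ such that no randomized word-RAM algorithm decides in time $O(m^{2-\gamma})$ whether a directed graph with $m$ arcs has a cycle of length $r$.

A strictly convex cost can force any prescribed matching to be optimal. A single transport problem can therefore contain many separate reachability questions.

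**Lemma 15.** Let $G_0$ be a directed graph with layers $V_0,\dots,V_r$, where $r\ge3$ and every arc goes from one layer to the next. Let $v_1,\dots,v_k\in V_0$ and $v_1',\dots,v_k'\in V_r$, with $k\ge r+1$. Put $e_i=1$ if $v_i$ reaches $v_i'$, and $e_i=0$ otherwise.

In time $O(|G_0|+k)$ one can construct an integer $L=O(k^2)$ and an instance with unit masses on sources $x_1,\dots,x_k$ and sinks $y_1,\dots,y_k$ such that
$$
c_{x_iy_i}=(L-e_i)^p\quad\text{for all }i,\qquad\mathrm{OPT}=\sum_{i=1}^k(L-e_i)^p .
$$
The instance is a composition of $r+2$ matrices, its lengths are $O(k^2)$, and its source–sink distances agree up to a factor $2$. These distances do not change when all arcs are made undirected.

**Theorem 16.** Assume Hyp. 14. Fix $p>1$ and $\alpha,\gamma>0$, and let $\varepsilon=N^{-\alpha}$. No word-RAM algorithm with failure probability at most $1/N$ performs either of the following tasks.

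- **(i)** Compute feasible potentials of value at least $(1-\varepsilon)\mathrm{OPT}$ in time $O(N^{1+\min(\alpha/2,\,1)-\gamma})$.
- **(ii)** Estimate $\mathrm{OPT}$ within $\pm\varepsilon\,\mathrm{OPT}$ in time $O(N^{1+\min(\alpha/3,\,1)-\gamma})$.

This holds even with unit masses, lengths $O(N^2)$ and $\Gamma=2$. It holds both for undirected graphs and for compositions of a sufficiently large constant number of sparse matrices.

*Proof sketch.* In Lem. 15, each $e_i$ changes one cost by a relative amount $\Theta(k^{-2})$. Accuracy of order $k^{-3}$ in the value therefore reveals whether some $e_i$ equals $1$. For potentials, accuracy of order $k^{-2}$ is enough. Feasibility must hold for every pair, so if all $e_i$ vanish, near-optimal potentials prove $e_i=0$ for half of the indices. The remaining indices are tested again. The full proofs of Lem. 15 and Thm. 16 are in §D. ∎

An $\varepsilon$-certified solution solves task (i). Hence, under Hyp. 14, for $0<\alpha\le2$ and $\varepsilon=N^{-\alpha}$, Thm. 12(a) attains the optimal exponent $1+\alpha/2$. Taking $\alpha=3$ in (ii) gives the lower bound $N^{2-o(1)}$ for the exact value.

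## 6 Related Works

**Linear costs on compositions and graphs.** SeqOT and string diagrams of OTs are due to Watanabe and Isobe (2024a,b). Peyré (2026) analyzes a Sinkhorn-type iteration for the $1$-Wasserstein problem on graphs. On regular grids the squared Euclidean cost is itself a composition, with one factor per coordinate (Auricchio et al., 2018), and Jacobs and Phillips (2026) combine this with a fast flow solver. All of these rely on a cost that adds up along paths. Choromanski et al. (2026) accelerate Sinkhorn steps for shortest-path costs on graphs of bounded genus.

**Nonlinear costs through short paths.** Recording a rounded path length in the state is a classical device (Hassin, 1992). Andoni and Zhang (2023) and Andoni et al. (2026) approximate Wasserstein distances of higher order by minimum-cost flows on spanners with few hops. For fixed $\varepsilon$ on undirected graphs, this approach combined with hopsets (Cohen, 2000) already gives an almost-linear bound. It does not give a fixed power of $1/\varepsilon$, because hopsets of almost-linear size need more hops than any such power (Abboud et al., 2018). On directed graphs, even sparse shortcuts for reachability can leave polynomially many hops (Hesse, 2003). Thm. 12(a), Thm. 12(c) and Cor. 13 use no bound on the number of hops.

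**Techniques.** Solving a problem by repeated coarse approximation of its reduced costs goes back to scaling algorithms (Gabow and Tarjan, 1989). Related boosting arguments appear for shortest paths (Klein and Subramanian, 1997) and transshipment (Zuzic, 2023). Lem. 8(a) is standard ball growing (Awerbuch and Peleg, 1990). The exchange of paths in Lem. 10 is a discrete form of the Monge–Mather shortening argument (Villani, 2009, Chapter 8). The link between cycle detection and distances for many prescribed pairs appears in Dalirrooyfard et al. (2022). To our knowledge, the pruned decomposition by potentials, the resulting $\varepsilon^{-1/2}$ bound, and the matching lower bound are new.

## 7 Conclusion

For costs $d^p$ with fixed $p>1$, certified approximate transport on undirected graphs and on compositions of bounded length takes time $N^{1+o(1)}\varepsilon^{-1/2}$. Under the $k$-Cycle Hypothesis this is optimal down to $\varepsilon=N^{-2}$, where it meets the cost of computing all distances.

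Three questions remain open. We do not obtain a multiplicative guarantee in almost-linear time on directed graphs when both $M$ and $\Gamma$ are polynomially large. For the value alone, our bounds place the exponent of $1/\varepsilon$ only between $1/3$ and $1/2$. Finally, our bounds depend exponentially on $p$ and do not cover $p=\infty$.

## References

- A. Abboud, G. Bodwin, S. Pettie. A hierarchy of lower bounds for sublinear additive spanners. *SIAM J. Comput.*, 2018.
- N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.
- J. Altschuler, J. Weed, P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*, 2017.
- B. Ancona, M. Henzinger, L. Roditty, V. Vassilevska Williams, N. Wein. Algorithms and hardness for diameter in dynamic graphs. *ICALP*, 2019.
- A. Andoni, M. Paez, K. Singal, T. Zhang. Fast geometric spanners via approximate nearest neighbor search. arXiv:2609.26934, 2026.
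- A. Andoni, H. Zhang. Sub-quadratic $(1+\epsilon)$-approximate Euclidean spanners, with applications. *FOCS*, 2023.
- G. Auricchio, F. Bassetti, S. Gualandi, M. Veneroni. Computing Kantorovich–Wasserstein distances on $d$-dimensional histograms using $(d+1)$-partite graphs. *NeurIPS*, 2018.
- B. Awerbuch, D. Peleg. Sparse partitions. *FOCS*, 1990.
- J. van den Brand, L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.
- L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
- K. Choromanski, D. Long, A. Parashar, D. Saha. Near-linear time generalized Sinkhorn algorithms for bounded genus graphs. arXiv:2605.09782, 2026.
- E. Cohen. Polylog-time and near-linear work approximation scheme for undirected shortest paths. *J. ACM*, 2000.
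- M. Dalirrooyfard, C. Jin, V. Vassilevska Williams, N. Wein. Approximation algorithms and hardness for $n$-pairs shortest paths and all-nodes shortest cycles. *FOCS*, 2022.
- H. N. Gabow, R. E. Tarjan. Faster scaling algorithms for network problems. *SIAM J. Comput.*, 1989.
- R. Hassin. Approximation schemes for the restricted shortest path problem. *Math. Oper. Res.*, 1992.
- W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.
- P. M. Jacobs, J. M. Phillips. Optimizing computational-statistical runtime for Wasserstein distance estimation. arXiv:2605.20122, 2026.
- P. N. Klein, S. Subramanian. A randomized parallel algorithm for single-source shortest paths. *J. Algorithms*, 1997.
- G. Peyré. Robust sublinear convergence rates for iterative Bregman projections. arXiv:2602.01372, 2026.
- C. Villani. *Optimal Transport: Old and New*. Springer, 2009.
- K. Watanabe, N. Isobe. String diagram of optimal transports. arXiv:2408.08550, 2024a.
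- K. Watanabe, N. Isobe. Sinkhorn algorithm for sequentially composed optimal transports. arXiv preprint, December 2024b.
- G. Zuzic. A simple boosting framework for transshipment. *ESA*, 2023.

## Appendix A. Proof of Lem. 4

Give $\bar x$ the supply $a_x$ and $\bar y$ the demand $b_y$. A feasible flow exists because the terminal distances are finite. No terminal lies on a cycle, so every cycle has positive cost. Every optimal flow is therefore acyclic and carries at most $T$ on each arc. We impose capacities $T$, divide the costs by $\eta$, and compute an integral optimal flow.

**The plan.** Process the support of the flow in topological order. Each node holds a sequence of items of the form (source, amount), stored in a balanced search tree with subtree sums. The node $\bar x$ starts with the item $(x,a_x)$. A node concatenates the sequences that it receives. It then splits the result into consecutive parts whose totals are the flows on its outgoing arcs.

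Each split cuts at most one item in two, so there are $O(z)$ items and the time is $O(z\log z)$. The items arriving at the sinks define an integral plan $\mathbf P$. Each of them has followed a path from its source to its sink, and these paths add up to the flow. Hence $\langle\hat{\mathbf s},\mathbf P\rangle$ is at most the cost of the flow.

**The potentials.** The residual graph has all original arcs, together with the reverse of each flow-carrying arc at the negated cost. It has no negative cycle. Add a root with a zero-cost arc to every node, and let $\pi$ be the distance from the root. Along every original arc, $\pi$ increases by at most the cost of the arc, with equality if the arc carries flow. Thus $u_x=-\pi(\bar x)$ and $w_y=\pi(\bar y)$ satisfy $u_x+w_y\le\hat s_{xy}$, and $\Phi(\mathbf u,\mathbf w)$ equals the cost of the flow.

To compute $\pi$, find a minimum-cost flow in the residual graph that sends one unit from the root to every node, with all capacities equal to the number of nodes. Its cost is $\sum_v\pi(v)$, so it uses only arcs along which $\pi$ increases by exactly the arc cost. Every node is reachable from the root in its support. A search of the support therefore yields $\pi$. ∎

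## Appendix B. Proof of Thm. 6

The initial potentials are feasible and $\Phi_0=0$. Consider a round that starts with feasible potentials in $[-\Lambda,\Lambda]$ of value $\Phi_n\ge0$, and write $W=\Phi(\mathbf u,\mathbf w)$.

Rounding raises each arc cost by a positive amount of at most $\eta$. Hence all arcs not incident to a terminal have positive cost, and (3) gives
$$
s_{xy}\le\hat s_{xy}\le Ks_{xy}+\zeta c_{xy}+z\eta .
$$
By (1) and Lem. 4,
$$
0\le\mathrm{OPT}-\Phi_n\le\langle\mathbf c,\mathbf P\rangle-\Phi_n=\langle\mathbf s,\mathbf P\rangle\le W. \tag{8}
$$

**Feasibility.** For every pair,
$$
K(f_x+g_y)+u_x+w_y-z\eta\ \le\ K(f_x+g_y)+Ks_{xy}+\zeta c_{xy}\ =\ (K+\zeta)c_{xy}.
$$
So the update in Step 3 is feasible, and rounding down keeps it feasible.

The shift in Step 4 changes neither the slack nor the value. After it, $\mathbf f\le0$. Some $f_x$ vanishes, so feasibility gives $\mathbf g\le\Lambda$. If Step 4 then raises $f_x$ to $-\Lambda$, or raises $g_y$ to $0$, the new sum $f_x+g_y$ is at most $0\le c_{xy}$. Thus Step 4 preserves feasibility, does not decrease the value, and leaves all entries in $[-\Lambda,\Lambda]$.

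**Progress.** Rounding down loses at most $2\eta T$ in value. Since $K+\zeta\le2K$,
$$
(K+\zeta)\Phi_{n+1}\ \ge\ K\Phi_n+W-z\eta T-4K\eta T\ \ge\ K\Phi_n+W-\zeta .
$$
Equivalently, $(K+\zeta)(\Phi_{n+1}-\Phi_n)\ge W-\zeta(\Phi_n+1)$. If the round does not stop, then $W>2\zeta(\Phi_n+1)$, and so
$$
\Phi_{n+1}-\Phi_n\ \ge\ \frac{W}{4K}\ \ge\ \max\Big\{\frac{\mathrm{OPT}-\Phi_n}{4K},\ \frac{\zeta}{2K}\Big\}.
$$
This proves $\Phi_{n+1}\ge0$ and the geometric decrease. Since $\Phi_{n+1}\le\mathrm{OPT}$, it also shows that a round can fail to stop only while $\mathrm{OPT}-\Phi_n\ge\zeta/(2K)$. As $\mathrm{OPT}\le T\Lambda$, the bound on the number of rounds follows.

**The output.** In the last round, (8) and the stopping rule give
$$
\langle\mathbf c,\mathbf P\rangle\le\Phi_n+2\zeta(\Phi_n+1).
$$
If $\langle\mathbf c,\mathbf P\rangle=0$, the solution is certified because $\Phi_n\ge0$. Otherwise $\langle\mathbf c,\mathbf P\rangle\ge1$, because the plan and the distances are integral. With $\zeta\le1/6$ this forces $\Phi_n\ge1/2$. Then $\Phi_n+1\le3\Phi_n$, and $\langle\mathbf c,\mathbf P\rangle\le(1+6\zeta)\Phi_n=(1+\varepsilon)\Phi_n$. ∎

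## Appendix C. Proofs in §4

We use the elementary inequalities
$$
u^{p-1}(u-w)\ \le\ u^p-w^p\ \le\ p\,u^{p-1}(u-w)\qquad(0\le w\le u). \tag{9}
$$

### C.1 Proof of Lem. 8

There are $O(\log N)$ scales. Fix one of them, $\ell$.

**(a)** Repeat the following until no vertex remains. Pick a remaining vertex, and let $S_i$ be the ball of radius $i\ell$ around it in the remaining graph. Take the least $i\ge0$ with $\operatorname{vol}_G(S_{i+1})\le2\operatorname{vol}_G(S_i)$. Output the piece $G[S_{i+1}]$, with all its sources and sinks, and delete $S_i$.

Minimality gives $\operatorname{vol}_G(S_i)\ge2^i$, so $i\le\log_2N$. Any two vertices of the piece are within distance $2(i+1)\ell$. This proves (C1) with $\kappa=2\lceil\log_2N\rceil+2$.

The deleted sets are disjoint, so the pieces have total size at most $2N$. Dijkstra's algorithm finds each piece in time $O(\operatorname{vol}_G(S_{i+1})\log N)$.

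For (C2), take a shortest path of length at most $\ell$, and consider the first step that deletes one of its vertices. The whole path is still present at that step, and one of its vertices lies in $S_i$. Since $G$ is undirected, the path lies in $S_{i+1}$.

**(b)** For $\ell=0$, use the subgraph of zero-length arcs. For $\ell\ge1$, use one piece with vertices $(v,j)$, where $v$ is a vertex of $G$ and $0\le j\le2M$. Each arc $v\to v'$ of length $q$ gives arcs
$$
(v,j)\to(v',\,j+\lceil Mq/\ell\rceil)
$$
of length $q$, whenever the head exists. Add zero-length arcs $(v,j)\to(v,j+1)$. Identify a source $x$ with $(x,0)$ and a sink $y$ with $(y,2M)$.

Every path in the piece projects to a walk of the same length in $G$, and that length is at most $2\ell$. This is (C1). A path of $G$ with at most $M$ arcs and length at most $\ell$ advances the index by at most $2M$, so it lifts to the piece. This is (C2).

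**(c)** Compute $d_{\min}=\min_{x,y}d(x,y)$ by one multi-source run of Dijkstra's algorithm. Use the single piece $G$ if $\ell\ge d_{\min}$, and no piece otherwise. In the first case $d(x,y)\le\Gamma d_{\min}\le\Gamma\ell$ for all pairs, which gives (C1). The scale of every pair is at least $d_{\min}$, which gives (C2). ∎

### C.2 Proof of Lem. 10

Fix $v$ and $h$, and choose one witness for each active cell $Q$ of side $h$ with $v\in V_Q$. Since $d_H\le d_{H'}$, inequality (7) holds with $d_H$ in place of $d_{H'}$. For any two witnesses $(x,y)$ and $(x',y')$, (C1) gives
$$
d(x,y')\le d_H(x,v)+d_H(v,y'),\qquad d(x',y)\le d_H(x',v)+d_H(v,y). \tag{10}
$$

**The witnesses lie in a bounded square.** The right side of (7) is at most $3+\nu$ for every active cell. By (10) and feasibility, both $f_x+g_{y'}$ and $f_{x'}+g_y$ are at most $R:=(6+2\nu)^p$. The cell of $(x',y')$ is active, so $f_{x'}+g_{y'}\ge-2h$. Subtracting, we obtain
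$$
f_x-f_{x'}\le R+2h,\qquad g_y-g_{y'}\le R+2h .
$$
The cells under consideration therefore lie within $R/h+4$ consecutive columns and $R/h+4$ consecutive rows of the grid of side $h$. If $h>h_0$, their number is at most $(R/h_0+4)^2=O(1)$.

**Each diagonal contains few narrow cells.** Let $h\le h_0$. Suppose that the cell of $(x,y)$ is the cell of $(x',y')$ translated by $(jh,jh)$, with $j\ge1$. Put
$$
t'=f_{x'}+g_{y'},\qquad\Delta_f=f_x-f_{x'},\qquad\Delta_g=g_y-g_{y'} .
$$
Both differences exceed $(j-1)h$. Both cells are active and narrow, so $[t',\,t'+\Delta_f+\Delta_g]\subseteq[\tau,2]$. Applying (4), then (10), and then (7) and (6), we get
$$
\begin{aligned}
\psi(t'+\Delta_f)+\psi(t'+\Delta_g)&\le d(x,y')+d(x',y)\\
&\le\big(d_H(x,v)+d_H(v,y)\big)+\big(d_H(x',v)+d_H(v,y')\big)\\
&\le\psi(t'+\Delta_f+\Delta_g)+\psi(t')+2(1+\nu)h^2 .
\end{aligned}
$$
On the other hand,
$$
\begin{aligned}
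&\psi(t'+\Delta_f)+\psi(t'+\Delta_g)-\psi(t'+\Delta_f+\Delta_g)-\psi(t')\\
&\qquad=-\int_0^{\Delta_f}\!\!\int_0^{\Delta_g}\psi''(t'+\xi_1+\xi_2)\,d\xi_2\,d\xi_1\ \ge\ \mu\Delta_f\Delta_g .
\end{aligned}
$$
Hence $(j-1)^2\le2(1+\nu)/\mu$, so each diagonal in the direction $(1,1)$ contains $O(1)$ of the cells. By the first part, the cells lie on at most $2(R/h+4)$ diagonals. ∎

### C.3 Proof of Prop. 11

For a pair $(x,y)$ we abbreviate $d=d(x,y)$, $c=d^p$, $t=f_x+g_y$ and $s=c-t$. The inequalities (3) are homogeneous, so we may check them in the units of any one scale.

**The lower bound in (3).** Suppose that a coarse copy of scale $\ell$ connects the pair. By (C1), its cost is
$$
(\kappa\ell)^{p-1}d_H(x,y)-t\ \ge\ d^{p-1}d-t\ =\ s .
$$

Suppose that a fine copy for a cell $Q$ connects the pair, and use the units of its scale. Then $(f_x,g_y)\in Q$, so $t\in[\tau,2]$. By (4) and (C1), $\psi(t)\le d\le\kappa$. Using (9), and then (C1) and (6),
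$$
s=d^p-\psi(t)^p\ \le\ \lambda\big(d-\psi(t)\big)\ \le\ \lambda\big(d_{H[V_Q]}(x,y)-A_Q(t)\big).
$$
The right side is the cost of that copy.

**The upper bound in (3).** Let $\ell$ be the scale of the pair, so that $\ell\le2d$. Let $H$ be the piece provided by (C2). Put $\theta=2^{1-p}h_0^2$, which is at most $1/2$.

*Case 1: $s\ge\theta c$.* This case includes $c=0$. Since $-t\le s$, the coarse copy of $H$ costs
$$
(\kappa\ell)^{p-1}d-t\ \le\ (2\kappa)^{p-1}c+s\ \le\ \big((2\kappa)^{p-1}/\theta+1\big)s .
$$

*Case 2: $s<\theta c$.* Here $\ell\ge1$, and we use the units of scale $\ell$. Then $1/2<d\le1$ and $c/2<t\le c$, so $t\in[2\tau,1]$. Every cell containing $(f_x,g_y)$ is therefore active.

Put $\sigma=d-\psi(t)\ge0$. By (9),
$$
\sigma\le2^{p-1}s\le2^{p-1}\theta=h_0^2 .
$$
Let $h\ge h_{\min}$ be the least power of two with $h^2\ge\sigma$. Then $h\le h_0$ and $h^2\le4\sigma+h_{\min}^2$. Let $Q$ be the cell of side $h$ containing $(f_x,g_y)$.

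We claim that $d\le B_{Q'}(t)$ when $Q'$ is $Q$ or one of its ancestors. If $Q'$ is wide, this says $d\le1$. If $Q'$ is narrow with side $h'\ge h$, then (6) gives
$$
B_{Q'}(t)\ge\psi(t)+h'^2\ge\psi(t)+\sigma=d .
$$

Now fix a shortest path from $x$ to $y$ in $H$. Its length is $d$. If this path lies in the vertex set of the parent of $Q'$, then the claim shows that $(x,y)$ is a witness for each of its vertices in $V_{Q'}$. By induction from the root, the path lies in $V_Q$. The fine copy for $Q$ therefore costs at most
$$
\begin{aligned}
\lambda\big(d-A_Q(t)\big)&\le\lambda(\sigma+\nu h^2)\\
&\le\lambda(1+4\nu)\sigma+\lambda\nu h_{\min}^2\\
&\le2^{p-1}(1+4\nu)\lambda\,s+\zeta c .
\end{aligned}
$$
The last step uses $\sigma\le2^{p-1}s$, $c>2^{-p}$ and (5).

In both cases (3) holds with $K=O(\kappa^{p-1})$.

**Size.** A coarse copy of $H$ has $O(|H|)$ arcs, and a fine copy has $O(\operatorname{vol}_H(V_Q))$ arcs. By Lem. 10, the sets $V_Q$ for the cells of side $h$ have total volume $O((1+1/h)|H|)$. Summing over the dyadic values $h\in[h_{\min},h_0]$ gives $O(|H|/h_{\min})$. Summing over all pieces and the $O(\log N)$ scales gives the stated bound $z$. All slopes, offsets, lengths and potentials are polynomially bounded, and so are the arc costs.

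**Time.** Write $B_Q(t)=B_1t+B_0$ and $Q=I\times J$. A vertex $v$ of $H'$ has a witness exactly when
$$
\min_{x:\,f_x\in I}\big(d_{H'}(x,v)-B_1f_x\big)+\min_{y:\,g_y\in J}\big(d_{H'}(v,y)-B_1g_y\big)\le B_0 .
$$
Two multi-source runs of Dijkstra's algorithm in $H'$ evaluate this for all $v$.

We visit the four children of a cell only if its vertex set is nonempty, at a cost of $O(\log N)$ times the volume of that set. There are $O(\log N)$ wide levels. By Lem. 10, the time for the piece $H$ is $O(|H|(\log N+1/h_{\min})\log N)$. The total is $O(z\log^2N)$. ∎

### C.4 Proof of Thm. 12

We may assume $M\le N$, because shortest paths can be taken to be simple. We may assume $\Gamma\le\ell_{\max}$, because the distances are integers.

Build the cover of Lem. 8 once, and run the refinement iteration with the surrogates of Prop. 11. By Thm. 6, it returns an $\varepsilon$-certified solution after $O(\kappa^{p-1}\log N)$ rounds. By Prop. 11 and Lem. 4, one round takes time $Z\kappa^{(p-1)/2}\varepsilon^{-1/2}N^{o(1)}$. The total is
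$$
Z\,\kappa^{3(p-1)/2}\,\varepsilon^{-1/2}\,N^{o(1)} .
$$
The three cases follow from the values of $\kappa$ and $Z$ in Lem. 8. ∎

### C.5 Proof of Cor. 13

Let $q=\lceil1/\delta\rceil$. Multiply all lengths by $q$. Move each source to a new vertex, joined to its old position by an arc of length $D$. The new distances are $qd+D\in[D,(q+1)D]$, so Thm. 12(c) applies with $\Gamma=q+1$. With $\varepsilon=\delta$, it returns a certified solution $(\mathbf P,\mathbf f',\mathbf g')$ for the new cost $\mathbf c'$ in time $N^{1+o(1)}\delta^{-(3p-2)/2}$.

Put $E=p2^{p-1}\delta D^p$. By (9),
$$
c_{xy}\le c'_{xy}/q^p\le c_{xy}+E .
$$
Hence $f_x=f'_x/q^p-E$ and $g_y=g'_y/q^p$ are feasible for $\mathbf c$. Moreover $\Phi(\mathbf f',\mathbf g')/q^p\le T(2D)^p$, so
$$
\langle\mathbf c,\mathbf P\rangle\ \le\ (1+\delta)\,\frac{\Phi(\mathbf f',\mathbf g')}{q^p}\ \le\ \Phi(\mathbf f,\mathbf g)+TE+\delta T(2D)^p .
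$$
Dividing $\delta$ by $p2^{p-1}+2^p$ at the outset gives the claim. ∎

## Appendix D. Proofs in §5

### D.1 Proof of Lem. 15

**The instance.** Give all arcs of $G_0$ length $1$. Add a bypass $o_1\to\dots\to o_{r-1}$ of unit arcs, with $o_j$ in layer $j$. Join every vertex of $V_0$ to $o_1$ by an arc of length $2$, and join $o_{r-1}$ to every vertex of $V_r$ by an arc of length $1$.

The bypass gives a path of length $r+1$ from any $v_i$ to any $v_j'$. A path of length at most $r$ between them must consist of $r$ unit edges, each advancing one layer, even if directions are ignored. Such a path is a directed path of $G_0$. So in both the directed and the undirected version, the distance from $v_i$ to $v_j'$ is $r+1-e_{ij}$, where $e_{ij}\in\{0,1\}$ indicates reachability in $G_0$. Note that $e_{ii}=e_i$.

Put
$$
\chi=(p-1)2^{-|p-2|},\q\quad S=\max\{2,\lceil40k/\chi\rceil\},\qquad L=4Sk+r+1 .
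$$
Then $L\le5Sk=O(k^2)$. Add new vertices $x_i$ and $y_j$, with arcs $x_i\to v_i$ of length $S(2k+i)$ and $v_j'\to y_j$ of length $S(2k-j)$. In both versions,
$$
d(x_i,y_j)=L+S(i-j)-e_{ij}\in[3L/4,\,5L/4].
$$
This gives the stated structure, the ratio of the distances, and the formula for $c_{x_iy_i}$.

**The identity matching is optimal.** On $[L/2,2L]$, the second derivative of $u\mapsto u^p$ is at least $p\chi L^{p-2}$. For $i\ne j$ we have $|S(i-j)-e_{ij}|\ge S/2$. Taylor's theorem at $L$ then gives
$$
c_{x_iy_j}-L^p-pL^{p-1}S(i-j)\ \ge\ -pL^{p-1}+\frac{p\chi L^{p-2}S^2}{8}\ \ge\ 0,
$$
because $\chi S^2\ge40Sk\ge8L$. For $i=j$, the left side equals $-e_i\Delta$, where $\Delta=L^p-(L-1)^p$.

Every plan satisfies $\sum_{i,j}P_{ij}(i-j)=0$ and $P_{ii}\le1$. Its cost is therefore at least $kL^p-\Delta\sum_ie_i$. The identity matching attains this value, which equals $\sum_i(L-e_i)^p$. ∎

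### D.2 Proof of Thm. 16

Let $\rho=\min(\alpha/2,1)$ in case (i), and $\rho=\min(\alpha/3,1)$ in case (ii). We may assume $\gamma<\rho$. Let $r$ be the cycle length that Hyp. 14 provides for $\gamma/2$. Suppose that the task can be done in time $O(N^{1+\rho-\gamma})$ on the instances of Lem. 15 for this $r$, in either the directed or the undirected version. We show how to detect $r$-cycles in time $O(m^{2-\gamma/2})$. Constants below may depend on $r$.

**Layering.** Take a directed graph with $m$ arcs and no isolated vertices. Following Alon et al. (1995), color its vertices independently and uniformly with $0,\dots,r-1$. Let $V_i$ be color class $i$, and let $V_r$ consist of a copy $v'$ of each $v\in V_0$. Keep the arcs from $V_i$ to $V_{i+1}$ for $i<r-1$, and redirect the arcs from $V_{r-1}$ to $V_0$ to the copies in $V_r$.

Call $v\in V_0$ *good* if it reaches $v'$. A good vertex lies on an $r$-cycle. Conversely, a given $r$-cycle produces a good vertex with probability at least $r^{-r}$. After a constant number of repetitions, it thus suffices to decide whether a good vertex exists.

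**Batches.** Put $k=\lceil m^{\rho-\gamma/2}\rceil$. Keep a pool of candidates, initially $V_0$. While the pool has at least $k$ members, choose $k$ of them and apply Lem. 15. Pad the instance with isolated vertices if necessary, so that $m\le N=O(m)$. Its lengths are $O(N^2)$. By (9), $\Delta\ge L^{p-1}$.

*Case (i).* Since $L=O(k^2)$ and $2\rho-\gamma<\alpha$, we have $\varepsilon\le1/(4L)$ for large $m$. The returned potentials have nonnegative slack, and
$$
\sum_{i=1}^k s_{x_iy_i}=\mathrm{OPT}-\Phi(\mathbf f,\mathbf g)\le\varepsilon kL^p\le k\Delta/4 .
$$
Hence at least $k/2$ indices satisfy $s_{x_iy_i}<\Delta/2$.

Call $i$ *cleared* if $f_{x_i}+g_{y_i}>L^p-\Delta/2$. If $e_i=1$, feasibility gives $f_{x_i}+g_{y_i}\le L^p-\Delta$, so a good vertex is never cleared. If the batch has no good vertex, then every $c_{x_iy_i}$ equals $L^p$, and at least $k/2$ indices are cleared.

So if fewer than $k/2$ indices are cleared, we report that a good vertex exists. Otherwise we remove the cleared vertices from the pool.

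*Case (ii).* Since $3\rho-3\gamma/2<\alpha$, we have $\varepsilon\le1/(4kL)$ for large $m$. The estimate is then within $\Delta/4$ of $kL^p-\Delta\sum_ie_i$, and so it reveals whether the batch contains a good vertex. If it does not, we remove the whole batch from the pool.

The comparisons in both cases have a margin of order $\Delta\ge1$, so constant additive precision is enough to carry them out.

**Running time.** Each call either finds that a good vertex exists or removes at least $k/2$ candidates, none of them good. There are therefore $O(m/k)$ calls, and all succeed with probability $1-O(1/k)$. The fewer than $k$ candidates left at the end are checked by breadth-first search. The total time is
$$
O\Big(\frac mk\,m^{1+\rho-\gamma}+km\Big)=O\big(m^{2-\gamma/2}\big),
$$
which contradicts Hyp. 14. ∎
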